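# Low Order Dynamics of Trained Recurrent Networks from a Single Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivkind and Barak found by mean field theory that, near each of $M$ trained fixed points, the output of a large random recurrent network obeys a linear differential equation of order $M$. We give a short proof. Splitting the connectivity along the span of the trained rate patterns yields the equation in one step, for every $M$ and for both the open and the closed loop. No self-consistency equation has to be solved. Two Gaussian estimates make the reduction rigorous for any Lipschitz nonlinearity. The mean field gains follow, as do the stability of a single target for sigmoidal units and its instability for rectified linear units.

---

What a recurrent network learns depends on its initial connectivity, and this dependence is the main obstacle to a theory of trained networks. For reservoir computing [1,2] with $M$ fixed point targets, Rivkind and Barak [3] found that the output nevertheless behaves locally as a linear system of order $M$. Their derivation solves for the statistics of the fixed points, splits the response into three parts, closes a frequency dependent self-consistency equation, and computes cross terms between targets in a supplement. It assumes that the connectivity matrix produces jointly Gaussian vectors even when it acts on vectors that depend on it. Later work [4,5] treats other readouts, also by mean field methods. We know of no rigorous proof.

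In this Letter we replace that calculation by one identity, Eq. (7). It writes the trained connectivity as a matrix of rank $M$ plus a remainder that the output cannot see. The differential equation then follows in a few lines. The remaining work is to justify treating the remainder as independent noise.

The tools have precedents. Conditioning a Gaussian matrix on its action on a few vectors is standard [6]. It has been combined with the Kac–Rice formula to count equilibria of untrained networks [7,8], and Touboul [8] controls the resulting determinant through its second moment, as we do. A similar splitting describes linear networks after Bayesian learning [9]. We locate outliers as Tao does [10], use the Krylov reduction of Gaussian matrices [11], and borrow the transfer from a planted model from random constraint satisfaction [12].

***Model and Assumptions.*** The network is

$$\dot x=-x+W\phi(x)+wz,\qquad z=w_{out}^T\phi(x),\tag{1}$$

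with $x\in\mathbb R^N$ and independent $W_{ij}\sim\mathcal N(0,g^2/N)$. The feedback vector $w$ is independent of $W$ and has i.i.d. entries of finite variance. The function $\phi$ is $L$-Lipschitz, and we set $\phi'=0$ where it has no derivative. In the open loop, an external drive replaces $z$ in the first equation. The targets $A=(A_1,\dots,A_M)^T$ stay fixed as $N\to\infty$.

For an $N\times M$ matrix $X=[\bar x_1\cdots\bar x_M]$, write

$$R=\phi(X),\quad H=X-wA^T,\quad Q=\frac{g^2}{N}R^TR,\quad D_m=\operatorname{diag}\phi'(\bar x_m).$$

Put $\rho_m^2=g^2\langle\phi'(\bar x_m)^2\rangle$, where brackets average over neurons. Training takes an open loop fixed point for each drive $A_m$ and fits the least squares readout of minimal norm:

$$WR=H,\qquad w_{out}^T=A^TR^+,\qquad R^+=(R^TR)^{-1}R^T.\tag{2}$$

Fix a constant $\kappa$, as large as desired, and call $X$ *admissible* if

$$\rho_m\le1\ \text{ for all }m,\qquad \kappa^{-1}I\preceq Q\preceq\kappa I.\tag{3}$$

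These are the premises of [3]. The first is its fading memory condition $\rho<1$, with equality now allowed. The second says that the correlation matrix inverted in training stays finite and nonsingular. Redundant targets, such as $-A_1$ together with $A_1$ for odd $\phi$, do not affect the readout and are omitted.

We do not need the fixed points to be unique. Assertions about the network hold with probability tending to one, simultaneously for all admissible solutions of $WR=H$. Errors $o(1)$ tend to zero in probability, uniformly over these solutions.

***Dynamics near a target.*** Fix a target $n$ and put $D=D_n$, $\rho=\rho_n$. Let $J=W$ in the open loop and $J=W+ww_{out}^T$ in the closed loop. A small additional drive $\delta f$ gives

$$\delta\dot x=(-I+JD)\,\delta x+w\,\delta f,\qquad \delta z=A^Ty,\qquad y=R^+D\,\delta x.$$

Thus $y\in\mathbb R^M$ lists the components of the rate perturbation along the trained patterns. The gain is $G(s)=A^TR^+D(s-JD)^{-1}w$, with $s=1+i\omega$ at frequency $\omega$. We will show that as $N\to\infty$,

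$$\boxed{\ \dot y=(-I+B)\,y+b\,\delta f,\qquad \delta z=A^Ty,\ }\tag{4}$$

where

$$b=R^+Dw,\qquad B^{OL}=R^+DH,\qquad B^{CL}=R^+DX.\tag{5}$$

**Theorem.** *Consider either loop and fix $\epsilon>0$. Let $\Omega$ be the set of complex $s$ with $|s|\ge\rho+\epsilon$ that lie at distance at least $\epsilon$ from the spectrum of $B$.*

*(i) The matrix $JD$ has no eigenvalue in $\Omega$, and uniformly on $\Omega$,*

$$R^+D(s-JD)^{-1}w=(s-B)^{-1}b+o(1).\tag{6}$$

*Hence $G(s)$ is within $o(1)$ of $A^T(s-B)^{-1}b$, a rational function of order at most $M$.*

*(ii) Every bounded region of $\{|s|>\rho+\epsilon\}$ with boundary in $\Omega$ contains equally many eigenvalues of $JD$ and of $B$, counted with multiplicity.*

*(iii) For each Borel function with $|f(w,h)|\le C(1+w^2+|h|^2)$,*

$$\langle f(w,H)\rangle=\mathbb E_Qf+o(1).$$

*Here $\mathbb E_Q$ averages over one feedback weight $w$ and an independent $h\sim\mathcal N(0,Q)$.*

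Parts (i) and (ii) give the dynamics. Part (iii) turns (5) into the mean field integrals of [3].

Let $\Pi=I-RR^+$ be the projection orthogonal to the patterns, and let $Y=JR$. By (2), $Y=H$ in the open loop and $Y=X$ in the closed loop. Since $w_{out}^T\Pi=0$, in both cases

$$J=YR^++W\Pi.\tag{7}$$

We prove below that $W\Pi D$ has spectral radius less than $\rho+\epsilon$, and that uniformly in $|s|\ge\rho+\epsilon$,

$$sR^+D\,(s-W\Pi D)^{-1}v=R^+Dv+o(1)\tag{8}$$

when $v$ is $w$ or a column of $H$. By linearity this also holds for the columns of $X$.

Granting this, use (7) to write the response equation $(s-JD)\delta x=w$ as

$$(s-W\Pi D)\,\delta x=Yy+w,$$

and multiply by $sR^+D(s-W\Pi D)^{-1}$. By (8),

$$sy=\tilde B(s)\,y+\tilde b(s),\qquad \tilde B=B+o(1),\quad\tilde b=b+o(1),$$

which is (4) in the frequency domain. The identity $\det(I-UV)=\det(I-VU)$ gives likewise

$$\det(s-JD)=s^{-M}\det(s-W\Pi D)\,\det\big(s-\tilde B(s)\big).$$

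To control the errors, note that $\|W\|\le3g$ by (10) below. So $\|Y\|$ and $|w|$ are $O(N^{1/2})$, while $\|R^+\|=O(N^{-1/2})$, and $B$ and $b$ are bounded. On $\Omega$ we have $|\det(s-B)|\ge\epsilon^M$, so $(s-B)^{-1}$ is bounded there too. Therefore $(s-\tilde B)^{-1}=(s-B)^{-1}+o(1)$, which proves (i). Also $\det(s-\tilde B)/\det(s-B)=1+o(1)$ on $\Omega$, and Rouché's theorem proves (ii).

The statement in the time domain follows. Let $\gamma$ be $\epsilon$ plus the maximum of $\rho$ and the real parts of the eigenvalues of $B$. Integrate $e^{(s-1)t}G(s)$ around $\{\operatorname{Re}s<\gamma,\ |s|<C\}$ with $C$ a large constant. By (i), the impulse response of the output is $A^Te^{t(B-I)}b+o(1)e^{(\gamma-1)t}$, uniformly in $t\ge0$.

***Response of an independent bulk.*** We first prove the analogue of (8) for independent noise. Let $Z$ be distributed as $W$. Take deterministic unit vectors $a,v$ and a deterministic matrix $K$ with $\|K\|\le L$ and $g\|K\|_F\le\rho\sqrt N$, where $\rho\le1$. We claim that $ZK$ has spectral radius less than $\rho+\epsilon$ and

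$$\sum_{j\ge1}(\rho+\epsilon)^{-j}\,|a^T(ZK)^jv|\le\epsilon,\tag{9}$$

except with probability $e^{-cN}$ for large $N$. The constant $c>0$ and the threshold on $N$ depend only on $g,L,\epsilon$.

We use one standard bound [13, Props. 10.1 and 10.3]. If $\Xi$ is an $N\times d$ matrix of independent $\mathcal N(0,g^2/N)$ entries and $S$ is deterministic, then

$$\|S\,\Xi\|\le gN^{-1/2}\big(\|S\|_F+2\sqrt d\,\|S\|\big)\tag{10}$$

except with probability $e^{-d/2}$. Taking $S=I$ and $d=N$ gives $\|Z\|\le3g$.

Put $T=KZ$ and $d=\lceil\nu N\rceil$ for a small $\nu>0$. Starting from a deterministic unit vector $u_1$, obtain $u_{j+1}$ by orthonormalizing $Tu_j$ against $u_1,\dots,u_j$. If $Tu_j$ lies in their span, use the first coordinate vector that does not.

The vector $u_j$ is determined by $Zu_1,\dots,Zu_{j-1}$, and these reveal $Z$ only in directions orthogonal to $u_j$. Each $Zu_j$ is therefore a fresh Gaussian vector. With $U=[u_1\cdots u_d]$, the matrix $ZU$ is distributed as $\Xi$. Given $\eta>0$, take $\nu$ so small that (10) yields

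$$\|TU\|\le\rho+\eta,\qquad |a^TZU|\le\eta.$$

For $j<d$ the vector $T^ju_1$ lies in the range of $U$. By induction,

$$|T^{j+1}u_1|\le(\rho+\eta)^{j+1},\qquad |a^TZT^ju_1|\le\eta(\rho+\eta)^j\qquad(0\le j<d).$$

Apply this with $u_1$ parallel to $Kv$, and with $u_1$ equal to each coordinate vector. The total failure probability is still exponentially small. The coordinate vectors give $\|T^j\|\le\sqrt N(\rho+\eta)^j$ for $j\le d$. Any power $j\ge d$ splits into at most $2j/d$ such blocks. Since $N^{1/d}\to1$, for large $N$ we get

$$\|ZT^j\|\le3g\,[N^{1/d}(\rho+\eta)]^j\le\eta(\rho+2\eta)^j\qquad(j\ge d).$$

Now $(ZK)^{j+1}=ZT^jK$. So the spectral radius of $ZK$ is at most $\rho+2\eta$, and $|a^T(ZK)^{j+1}v|\le\eta L(\rho+2\eta)^j$ for all $j\ge0$. The sum in (9) is then at most $\eta L/(\epsilon-2\eta)$, and a small $\eta$ proves the claim.

***Statistics of the fixed points.*** Suppose $X$ is prescribed in advance. Then $WR$ has independent $\mathcal N(0,Q)$ rows, with a joint density that we call $p_Q$, and it is independent of $W\Pi$. Conditionally on $WR=H$,

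$$W=HR^++Z\Pi\quad\text{in law}.\tag{11}$$

Write $\mathbb E_X$ for expectation under (11). The actual fixed points depend on $W$, but we now show that this dependence costs only a factor $e^{o(N)}$.

Let $\mathcal X$ consist of the admissible matrices $X$ with $|He_m|^2\le9NQ_{mm}$ for all $m$. It contains every admissible solution when $\|W\|\le3g$. Put $\Delta_m=|\det(I-WD_m)|$. For fixed $w$ and Borel $\psi\ge0$, the Kac–Rice formula reads

$$\mathbb E\sum_{X\in\mathcal X:\,WR=H}\psi(X,W)=\int_{\mathcal X}p_Q(H)\;\mathbb E_X\Big[\psi\prod_m\Delta_m\Big]dX.\tag{12}$$

Since $\phi$ may have kinks, we include the derivation. Partition $\mathcal X$ by the first set $S$ of $M$ rows for which $R_S$ is invertible, and freeze the columns of $W$ outside $S$. The equation $WR=H$ makes the remaining columns a locally Lipschitz function $W_S=F(X)$. Differentiating gives $dF\,R_Se_m=(I-WD_m)\,d\bar x_m$, so $|\det F'|=|\det R_S|^{-N}\prod_m\Delta_m$ almost everywhere.

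The area formula [14] states that $\int\sum_{X:F(X)=V}\chi(X)\,dV=\int\chi\,|\det F'|\,dX$ for Borel $\chi\ge0$. Take $\chi=\psi\,q(F)$, where $q$ is the density of $W_S$. The factor $|\det R_S|^{-N}q(F(X))$ is the density of $WR$ at $H$ given the frozen columns. Averaging over those columns and summing over $S$ gives (12). In particular, almost surely no solution in $\mathcal X$ sits on a kink.

*The density in (12).* Fix $\eta\in(0,1)$. By compactness, each $Q$ allowed by (3) can be rounded to a matrix $Q'$ in a finite set $\mathcal Q$, independent of $N$, with $Q\preceq Q'\preceq e^\eta Q$. Then

$$p_Q(H)\le e^{\eta MN/2}\,p_{Q'}(H).\tag{13}$$

Consequently $\int_{\mathcal X}p_Q(H)\,dX\le|\mathcal Q|\,e^{\eta MN/2}$.

*The determinants in (12).* This is where fading memory enters. Take $M=1$, prescribe $X\in\mathcal X$, and leave $W$ unconditioned. In the expansion of $\det(I-WD)$, each set $S$ of neurons contributes $|S|!$ monomials in the entries of $W$. All these monomials are orthogonal, so

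$$\mathbb E\Delta^2=\sum_S|S|!\prod_{i\in S}\frac{g^2D_{ii}^2}{N}\le\sum_{j=0}^N\rho^{2j}\le N+1.$$

Write $W=\xi R^++W\Pi$, where $\xi=WR\sim\mathcal N(0,QI)$. The first term has rank one, so the determinant equals $\alpha_0+\alpha^T\xi$, with $\alpha_0,\alpha$ depending only on $W\Pi$. Thus $\mathbb E\Delta^2=\mathbb E(\alpha_0^2+Q|\alpha|^2)$. Cauchy–Schwarz at $\xi=H$ gives

$$\mathbb E_X\Delta^2\le(1+|H|^2/Q)\,\mathbb E\Delta^2\le(9N+1)(N+1).$$

By (12) and (13), the expected number of solutions in $\mathcal X$ with $\Delta>e^{\eta N}$ is at most $|\mathcal Q|e^{-\eta N/2}(9N+1)(N+1)$, which tends to zero. For general $M$, each column of an admissible solution is an admissible solution for its own target. So we may assume that every $\Delta_m\le e^{\eta N}$.

*The transfer.* For $Q_0\in\mathcal Q$, define a *planted network* with law $\mathbb P_{Q_0}$ as follows. Draw $w$, and independently draw the rows of $H$ i.i.d. from $\mathcal N(0,Q_0)$. Set $X=H+wA^T$ and, if $X\in\mathcal X$, draw $W$ from (11). Insert both bounds into (12) and average over $w$. For any Borel property $\mathcal F$ of $(w,X,W)$,

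$$\mathbb P(\text{some admissible solution has }\mathcal F)\le o(1)+e^{2\eta MN}\sum_{Q_0\in\mathcal Q}\mathbb P_{Q_0}(X\in\mathcal X,\ Q'=Q_0,\ \mathcal F).\tag{14}$$

It therefore suffices to bound the planted probabilities by $O(e^{-cN})$ with $c$ independent of small $\eta$, and then to choose $\eta<c/(2M)$.

To prove (8), condition the planted network on $(w,X)$. Then $W\Pi D=ZK$ with $K=\Pi D$, and $g\|K\|_F\le g\|D\|_F=\rho\sqrt N$. Apply (9) with $a$ along each row of $R^+D$, and with $v$ along $w$ and along each column of $H$. By the Neumann series, each entry of the error in (8) is at most $\epsilon\|R^+D\|\,|v|$, except with exponentially small probability. By (14), this bound and the bound on the spectral radius hold in the actual network. There $\|R^+D\|\,|v|=O(1)$, and $\epsilon$ can be replaced by any smaller number. This proves (8).

To prove (iii), suppose first that $|f|\le C(1+|h|^2)$. In the planted network, $\langle f\rangle$ averages i.i.d. variables whose subexponential norm is bounded uniformly in $Q_0\preceq e\kappa I$. Bernstein's inequality [15] gives $|\langle f\rangle-\mathbb E_{Q_0}f|\le\epsilon$ except with probability $2e^{-cN}$, where $c$ depends only on that bound and on $\epsilon$. The map $Q\mapsto\mathbb E_Qf$ is continuous on positive definite matrices, so $|\mathbb E_{Q'}f-\mathbb E_Qf|\le\epsilon$ for small $\eta$. Now apply (14).

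For general $f$, this case covers $f\,\mathbf 1_{|w|\le\ell}$. The rest is at most $C(1+|h|^2)\mathbf 1_{|w|>\ell}+Cw^2\mathbf 1_{|w|>\ell}$. Both terms have small averages for large $\ell$, the first by the case just proved and the second by the law of large numbers. The Theorem is proved. ∎

***Stability of a single target.*** For $M=1$ the coefficients (5) are scalars. Write $Q=\sigma^2$ and $x=Aw+h$. Part (iii) gives $\sigma^2=g^2\mathbb E_Q\phi(x)^2+o(1)$. It also gives $b=\beta_0+o(1)$ and $B^{OL}=\beta_1+o(1)$, where

$$\beta_0=\frac{g^2}{\sigma^2}\mathbb E_Q[\phi(x)\phi'(x)\,w],\qquad \beta_1=\frac{g^2}{\sigma^2}\mathbb E_Q[\phi(x)\phi'(x)\,h].$$

Up to $o(1)$, the open loop gain and the closed loop pole $\lambda_{out}=B^{CL}-1$ are therefore

$$G^{OL}=\frac{A\beta_0}{1+i\omega-\beta_1},\qquad \lambda_{out}=-\frac{g^2}{\sigma^2}\,\mathbb E_Q\big[\phi(x)\big(\phi(x)-x\phi'(x)\big)\big].\tag{15}$$

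These are Eqs. (13)–(15) of [3], and the sign argument given there applies.

Let $\phi$ be a centered sigmoid: bounded, nonconstant and nondecreasing, with $\phi(0)=0$, convex for $x\le0$ and concave for $x\ge0$. Then $\phi\,(\phi-x\phi')$ is nonnegative, and positive on a set of positive measure. Since $\sigma^2$ ranges over a compact interval, $\lambda_{out}\le-c$ for some $c>0$ that does not involve $1-\rho$. By (i), the target is stable whenever $\rho$ is bounded away from one. The output time constant $-1/\lambda_{out}$ stays bounded as $\rho$ approaches one.

For $\phi(x)=\max(0,x-x_{th})$ with $x_{th}>0$, we have $\phi\,(\phi-x\phi')=-x_{th}\phi$. Hence $\lambda_{out}\ge c>0$, and by (ii) the target is unstable.

***Several Targets.*** Equation (4) already covers every $M$, so it remains only to recover the mean field form of its coefficients. Write $x_m=A_mw+h_m$. Part (iii) gives the self-consistency equations

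$$Q_{ml}=g^2\,\mathbb E_Q[\phi(x_m)\phi(x_l)]+o(1).$$

By compactness, $Q$ lies within $o(1)$ of an exact solution, which may replace it in all the integrals.

Part (iii) also gives $QB^{OL}Q^{-1}=\Gamma+o(1)$ and $Qb=\mu+o(1)$, where

$$\Gamma_{ml}=g^2\mathbb E_Q\big[\phi(x_m)\phi'(x_n)(Q^{-1}h)_l\big],\qquad \mu_m=g^2\mathbb E_Q[\phi(x_m)\phi'(x_n)\,w].$$

For $l\ne n$, integration by parts in $h_l$ shows that

$$\Gamma_{ml}=\delta_{ml}\,g^2\mathbb E_Q[\phi'(x_m)\phi'(x_n)].$$

So $\Gamma$ is diagonal apart from its $n$th column.

The terms $G_{nm}=N^{-1}\phi(\bar x_m)^TD(s-WD)^{-1}w$ of [3] are the entries of $g^{-2}Qy$. By (6), $Qy=(s-\Gamma)^{-1}\mu+o(1)$. Back substitution gives, up to $o(1)$,

$$g^2G_{nn}=\frac{\mu_n}{s-\Gamma_{nn}},\qquad g^2G_{nm}=\frac{\mu_m(s-\Gamma_{nn})+\Gamma_{mn}\mu_n}{(s-\Gamma_{nn})(s-\Gamma_{mm})}\quad(m\ne n),\tag{16}$$

and $G^{OL}=\sum_mk_mG_{nm}$ with $k=g^2Q^{-1}A$. These are Eqs. (17) and (18) of [3], with poles $p_{nm}=\Gamma_{mm}-1$ in the variable $i\omega$.

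Stability can be read from (5) without these integrals. If $\rho$ is bounded away from one, target $n$ is stable when all eigenvalues of $R^+D_nX$ have real part below one by a fixed margin. It is unstable when one of them has real part above one by a fixed margin. Eigenvalues outside the disk $|s|\le\rho$ appear as outliers of $JD$. Those inside still govern (4), although we do not match them to individual eigenvalues of $JD$. That the bulk fills this disk, which [3] quotes from [16], is neither used nor reproved here.

In conclusion, the order of the output dynamics has a linear algebraic cause. The fixed point equations determine the connectivity on $M$ patterns, the readout lies in their span, and the rest of the connectivity acts as independent noise that the readout does not detect. The mean field formulas are the large $N$ values of the resulting $M\times M$ system.

---

**References**

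[1] H. Jaeger, GMD Technical Report 148 (2001).

[2] D. Sussillo and L. F. Abbott, Neuron **63**, 544 (2009).

[3] A. Rivkind and O. Barak, Phys. Rev. Lett. **118**, 258101 (2017). Equation numbers refer to arXiv:1511.05222.

[4] F. Mastrogiuseppe and S. Ostojic, Neural Comput. **31**, 1139 (2019).

[5] F. Schuessler, A. Dubreuil, F. Mastrogiuseppe, S. Ostojic, and O. Barak, Phys. Rev. Research **2**, 013111 (2020).

[6] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[7] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias, and A. van Meegen, arXiv:2210.07877. The Kac–Rice approach to these networks goes back to G. Wainrib and J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).

[8] J. Touboul, *On the number of equilibria of random recurrent neural networks*, arXiv:2612.43803.

[9] M. Diaz-Ortiz Jr, C. Keup, P. Rotondo, and A. Ingrosso, arXiv:2612.24853.

[10] T. Tao, Probab. Theory Relat. Fields **155**, 231 (2013).

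[11] H. F. Trotter, Adv. Math. **54**, 67 (1984); M. Krishnapur and B. Virág, arXiv:1112.2457.

[12] D. Achlioptas and A. Coja-Oghlan, in *Proc. 49th IEEE FOCS* (2008), p. 793.

[13] N. Halko, P.-G. Martinsson, and J. A. Tropp, SIAM Rev. **53**, 217 (2011).

[14] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions* (CRC Press, 1992), Sec. 3.3.

[15] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Sec. 2.8.
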